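# How many vetoes does it take? Stability in hedonic games depending on the best or worst players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider B- and W-hedonic games, in which a player judges a coalition by its best or worst member, respectively, and a single unacceptable member makes the coalition unacceptable. A *veto* is an ordered pair of players in which the first finds the second unacceptable. Without vetoes the grand coalition is stable. We ask what happens when there are only a few.

For W-hedonic games with strict preferences, one veto makes the existence of a Nash stable partition NP-complete. In the same games, an individually stable partition always exists, and can be computed efficiently, if the players not involved in any veto outnumber the others by at least two. The fraction one half is sharp: for every smaller fraction of uninvolved players, existence is NP-complete. For B-hedonic games with strict preferences, both existence problems are fixed-parameter tractable in the number of vetoes. With ties, both problems are NP-complete in both classes for a constant number of vetoes.

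## 1 Introduction

When people form teams, most of them have opinions about their colleagues, but few refuse outright to work with someone. It is natural to hope that a handful of refusals cannot make a large population much harder to organize.

Aziz, Harrenstein and Pyrga [3] studied Nash stability (NS) and individual stability (IS) in hedonic games where a coalition is judged by its best or worst member. They traced the intractability of these games to the rule that one unacceptable member spoils a coalition. Their results for games with this rule cover two extremes. If nobody is unacceptable, the grand coalition is stable. In their hardness constructions, every player finds somebody unacceptable. This leads to our question:

> *How many vetoes does it take to lose stability, or to make it hard to find?*

| | | NS | IS |
|---|---|---|---|
| W | strict preferences | NPC with 1 veto (Th. 1) | exists if $n\ge 2q+2$ (Th. 2); FPT (Cor. 1) |
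| W | general | NPC with 1 veto (Th. 1) | NPC with 50 vetoes (Th. 4) |
| B | strict preferences | FPT (Th. 5) | FPT (Th. 5) |
| B | general | NPC with 5 vetoes (Th. 6) | NPC with 35 vetoes (Th. 6) |

**Table 1.** Existence of stable partitions with few vetoes. There are $n$ players, of whom $q$ cast or receive a veto. FPT refers to the parameter $q$ or, equivalently, to the number of vetoes.

**Contributions.** For each of the eight cases in Table 1, we determine whether bounding the number of vetoes makes the existence problem tractable, assuming P ≠ NP.

The sharpest answers concern W-hedonic games with strict preferences. For Nash stability, hardness begins with the first veto. For individual stability, almost half of the players may be involved in arbitrary vetoes: an IS partition exists whenever $n\ge 2q+2$. This bound is optimal up to an additive constant, as there are counterexamples with $n=2q-5$ for every $q\ge5$. The guarantee depends on strictness. With ties, vetoes among eleven players suffice for NP-completeness.

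## 2 Related work

Individual-based stability in hedonic games was formalized by Bogomolnaia and Jackson [4]. Preferences based on the best or worst player go back to Cechlárová and Romero-Medina [6], who also related stable matchings to stable partitions under worst-player preferences. Cechlárová and Hajduková [5] studied the core of the latter games.

Aziz et al. [3] proved NP-completeness of NS and IS existence for B- and W-hedonic games, leaving open IS for W-hedonic games with strict preferences. Peters and Elkind [15] proved that case NP-complete as well. In their instances each player accepts at most three others, so the number of vetoes is quadratic. Aziz [2] obtained related results for marriage and roommate games. We are not aware of earlier hardness results for B- or W-hedonic games with a bounded number of vetoes, or of an existence guarantee in terms of the fraction of players involved in vetoes.

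Two results for other classes are close in spirit. Olsen [14] showed that deciding the existence of a non-trivial NS partition is NP-complete for additively separable games with non-negative symmetric values. Schierreich and Schlotter [16] use the number of agents who have enemies as a parameter, for individual rationality under size constraints with friend-oriented preferences.

Our existence proof builds on the theorem of Gale and Shapley [8]. Its proposal sequences adapt those of McVitie and Wilson [13] and Tan and Hsueh [17].

## 3 Preliminaries

**Hedonic games.** Let $N$ be a set of $n\ge2$ players. Each player $i$ has a weak order $\succsim_i$ on $N$, in which $i$ himself stands for being alone. Preferences are *strict* if all these orders are linear. The *favorites* of $i$ are the players at the top of his order. For a partition $\pi$ of $N$, we write $\pi(i)$ for the coalition of $i$ and call its other members his *companions*.

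Player $i$ *vetoes* $j$ if $i\succ_i j$. Two players *clash* if at least one vetoes the other. A player is *involved* if he clashes with somebody, and *free* otherwise. We write $K$ for the set of involved players and $q=|K|$. If there are $k$ vetoes, then $q\le 2k$ and $k\le q^2$.

**Classes of hedonic games.** In a *W-hedonic game*, a player compares coalitions by his worst companion. In a *B-hedonic game*, he compares them by his best companion. In both classes, player $i$ values $\{i\}$ as he values himself, and any coalition containing a player he vetoes is worse than $\{i\}$.

The $\mathcal W$-hedonic games of [3] have the same stable partitions as W-hedonic games, so our results cover them too. We do not consider $\mathcal B$-hedonic games, in which an unacceptable member need not spoil a coalition.

**Stability concepts.** Let $T\in\pi\cup\{\emptyset\}$ and $i\notin T$. Player $i$ *wants* $T$ if he strictly prefers $T\cup\{i\}$ to $\pi(i)$. A member of $T$ *welcomes* $i$ if he weakly prefers $T\cup\{i\}$ to $T$.

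- A partition is *Nash stable* (NS) if no player wants another, possibly empty, coalition.
- A partition is *individually stable* (IS) if no player wants such a coalition and is welcomed by all its members. A move of this kind is an *IS deviation*.
- A partition is *individually rational* (IR) if no player prefers to be alone. Equivalently, no coalition contains two clashing players.

NS implies IS, and IS implies IR. All three can be verified in polynomial time, so our existence problems are in NP.

Five players $c_0,\dots,c_4$, with indices modulo 5, form a *pentagon* if two of them clash exactly when they are not consecutive. The following observation underlies the extended stalker game of [3] and holds in both classes.

**Observation 1.** *In an IR partition, some member of a pentagon has no companion from the pentagon. In an IS partition, $c_i$ is not alone if he is the unique favorite of $c_{i-1}$.*

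Indeed, an IR coalition contains at most two of the five players, and $c_{i-1}$ would join a lone $c_i$.

A CNF formula is *monotone* if each clause is *positive* (has no negated variable) or *negative* (has only negated variables). Satisfiability of monotone formulas is NP-complete [9]. We assume that clauses are non-empty and that both kinds occur.

## 4 W-hedonic games: Nash stability

Without vetoes the grand coalition is NS [3], so the number of vetoes in the following theorem is optimal.

**Theorem 1.** *Checking whether an NS partition exists is NP-complete for W-hedonic games with strict preferences and exactly one veto.*

*Proof.* A *Grundy function* of a loopless digraph assigns to each vertex the least non-negative integer not assigned to any of its out-neighbors. Deciding whether one exists is NP-complete for out-degree at most two [7].

For completeness, here is a short reduction. Take a circuit of NOR gates of fan-in at most two, with output $o$. Put each input on a directed 2-cycle with a new vertex, and draw arcs from each gate to its arguments. The Grundy functions of this digraph correspond to the evaluations of the circuit, with value 0 meaning true. Now add a triangle $u_2\to u_1\to u_0\to u_2$ and the arc $u_2\to o$. If $o$ has value 0, giving $u_c$ value $c$ extends the function. Otherwise each triangle vertex must have value 0 exactly when its successor does not, which is impossible.

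Let a digraph with vertex set $V$ and out-degree at most two be given. Set $N=V\cup\{t_c,t'_c: c=0,1,2\}$, with indices modulo 3. Each player ranks the others as follows, listed **from the worst upwards**:

$$
\begin{aligned}
v\in V:&\quad \text{the out-neighbors of } v,\ t_2,\ t_1,\ t_0,\ \dots\\
t_c:&\quad t_{c+1},\ t_{c+2},\ \dots\\
t'_c:&\quad t_{c+1},\ t_{c+2},\ t_c,\ \dots
\end{aligned}
$$

Unspecified parts are ordered arbitrarily. The only veto is that $t_0$ vetoes $t_1$.

Given a partition, read the list of player $i$ upwards and record the order in which the coalitions are first met. If the partition is IR and $i$ is not alone, then

$$
i \text{ wants no other coalition}\iff \text{his own coalition is the last to be met.}\tag{1}
$$

Let $\pi$ be NS. It separates $t_0$ from $t_1$, so it has at least two coalitions. Hence no player other than $t_0$ is alone. If $t_0$ were alone, all other players would have to be with $t_1$, and then $t'_0$ would join $t_0$. Thus nobody is alone, and (1) applies to everyone.

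By (1), no player is with his worst player. Therefore $t_0,t_1,t_2$ lie in three different coalitions. Moreover, $t_2$ is among the first three entries of every other player's list. Applying (1) to a companion of $t_2$ shows that there are exactly three coalitions.

Put $g(v)=c$ if $v\in\pi(t_c)$. Player $v$ first meets the coalitions of his out-neighbors, and then the remaining ones in decreasing order of index. The last one met has the least index not used by an out-neighbor. By (1), $g$ is a Grundy function.

Conversely, a Grundy function $g$ takes values in $\{0,1,2\}$. The three coalitions $g^{-1}(c)\cup\{t_c,t'_c\}$ form an IR partition without singletons, in which every player meets his own coalition last. By (1), it is NS. ∎

## 5 W-hedonic games: individual stability

We now show that individual stability is far more robust, provided preferences are strict.

**Theorem 2.** *Every W-hedonic game with strict preferences and $n\ge 2q+2$ has an IS partition, which can be computed in polynomial time. It consists of pairs and, if $n$ is odd, one coalition of size one or three.*

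The even case is short. Divide $N$ into two equal sides with $K$ contained in one of them. No two players on opposite sides clash, so there is a perfect stable matching between the sides [8]. Suppose that a player wants another pair and is welcomed by its member on the opposite side. Then these two players block the matching. Hence the matching is IS.

The odd case is the difficulty. A player left alone may attract somebody from his own side. If he is added to a pair, its members may then leave, or welcome players they previously refused. We choose one free player $r$ to guard the odd coalition and build the matching around him.

A *split* consists of a free player $r$ and a division of $N\setminus\{r\}$ into two equal sides, such that no two players on opposite sides clash. Fix a split, and let $\mu$ be a possibly partial matching between the sides. The words *matched* and *unmatched* refer only to players on the two sides.

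- A player $s$ is *available* to a player $p$ on the opposite side if $s$ is matched and $p\succ_s\mu(s)$.
- A matched player $p$ is *content* if $\mu(p)\succ_p r$.

For an unmatched player $x$, we call $(\mu,x)$ *good* if:

- **(G1)** no two matched players on opposite sides prefer each other to their partners;
- **(G2)** $x$ prefers $r$ to every player available to $x$;
- **(G3)** every matched player whom $r$ prefers to $x$ is content.

An unmatched player $p$ *takes* an available player $s$ by becoming matched to $s$, which leaves the former partner of $s$ unmatched. If $s$ is the best player available to $p$, this preserves (G1) and improves the partner of $s$.

**Lemma 1.** *Let $(\mu,x)$ be good, and let $z$ be the only other unmatched player. Suppose that $z\succ_r x$, or that $z$ is one of the top two players of $r$. Then an IS partition into pairs and one triple can be computed in polynomial time.*

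*Proof.* Under either assumption, every matched player whom $r$ prefers to $z$ is also preferred by $r$ to $x$. By (G3),

$$
\text{every matched player whom } r \text{ prefers to } x \text{ or to } z \text{ is content.}\tag{2}
$$

Start with the pairs of $\mu$ and the triple $\{r,x,z\}$. This partition is IR, because $x$ and $z$ are on opposite sides and $r$ is free. Let $x$ and $z$, and nobody else, perform IS deviations for as long as they can.

Neither of them ever wants to be alone, so each is always with $r$ or with a pair of $\mu$. Neither is hurt by a move of the other: arrivals are welcomed, and departures leave him with company. The process therefore stops after at most $2n$ moves, at an IR partition $\pi$. Throughout, the worst companion of a matched player $p$ is $\mu(p)$, since $p$ must welcome every arrival.

We claim that $r$ is not alone in $\pi$. Otherwise $x$ has joined a pair, and its member $s$ on the side opposite to $x$ welcomed him. Thus $s$ is available to $x$, and (G2) gives $r\succ_x s$. Then $x$ has an IS deviation to $\{r\}$, a contradiction. So $\pi$ consists of pairs and one triple, and the worst companion of $r$ is $x$ or $z$.

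By construction, $x$ and $z$ have no IS deviation. Three kinds of deviation remain.

- A matched player joins the coalition of another pair of $\mu$. He and that pair's member on the opposite side then violate (G1).
- A matched player $p$ joins $\pi(r)$. If $r$ welcomes him, then $p$ is content by (2), so he does not want to move.
- Player $r$ joins the coalition of a matched player $p$. If $r$ wants to, then $p$ is content by (2), so he does not welcome $r$.

Hence $\pi$ is IS. ∎

Given a good $(\mu,x)$, call an unmatched player $w$ on the side opposite to $x$ *stranded* if

$$
\text{no player is available to } w,\qquad r\succ_x w,\qquad\text{and}\qquad x\succ_r w .
$$

**Lemma 2.** *For every split, one can compute in polynomial time either an IS partition of the shape in Theorem 2, or a good $(\mu,x)$ whose only other unmatched player is stranded.*

*Proof.* Begin with a perfect stable matching $\mu$ between the sides. Scan the list of $r$ from the top, maintaining a perfect stable matching in which all players already scanned are content. If the scan finishes, the pairs together with $\{r\}$ form an IS partition: nobody wants to join $r$, nobody welcomes him, and moves between pairs are excluded as in the even case.

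Let $x$ be the next player. If he is content, move on. Otherwise dissolve his pair and call his former partner $p$. By stability, $x$ prefers $p$ to every player available to $x$, and $r\succ_x p$. Hence $(\mu,x)$ is good.

The *options* of $p$ are the players available to him, together with $x$ if $p\succ_x r$, and $r$ if $p\succ_r x$. If he has no option, he is stranded and we are done. Otherwise consider his best option.

1. *It is an available player $s$.* Let $p$ take $s$, which preserves (G1). The only player who can become newly available to $x$ is $p$. If $p\succ_x r$, then $x$ was an option, so $s\succ_p x$ and $p$ is not available to $x$. Thus (G2) is preserved. If $p\succ_r x$, then $r$ was an option, so $p$ is content. Since $s$ has improved, (G3) is preserved. Repeat with the former partner of $s$ in the role of $p$.

2. *It is $x$.* Match $p$ with $x$. The resulting perfect matching is stable: $p$ prefers $x$ to everyone available to $p$, and $x$ prefers $p$ to $r$, hence to everyone available to $x$. Player $x$ is now content. If $p$ was scanned earlier, then $r$ was an option, so $p$ is content too. Resume the scan.

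3. *It is $r$.* Then $p\succ_r x$, and Lemma 1 applies with $z=p$.

Each occurrence of Case 1 improves a player on the side of $x$ and hurts nobody on that side. So it occurs at most $n^2$ times for each $x$. ∎

**Lemma 3.** *Let $(\mu,x)$ be good, and suppose that its only other unmatched player $w$ is stranded. If the side of $w$ contains one of the top two players of $r$, then an IS partition into pairs and one triple can be computed in polynomial time.*

*Proof.* Let $z$ be such a player. If $z=w$, apply Lemma 1. Otherwise dissolve the pair of $z$ and call his former partner $p$. The unmatched players are now $x,p$ on one side and $w,z$ on the other. We maintain that $(\mu,x)$ is good and that $w$ is stranded. Dissolving a pair preserves both properties.

This time the options of $p$ are the players available to him, together with $w$, and $r$ if $p\succ_r x$. Consider his best option.

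1. *It is an available player $s$.* Let $p$ take $s$. Conditions (G1) and (G3) are preserved as in Lemma 2. Since $s$ improves, nobody becomes newly available to $x$, so (G2) is preserved. Since $s\succ_p w$, player $w$ remains stranded. Repeat with the former partner of $s$ in the role of $p$.

2. *It is $r$.* Exchange the roles of $x$ and $p$, and repeat. The new $x$ prefers $r$ to $w$ and to everyone available to him, and $r$ prefers the new $x$ to the old one. Hence both invariants are preserved.

3. *It is $w$.* Match $p$ with $w$ and stop.

Case 1 improves a player on the side of $w$, and Case 2 moves $x$ up the list of $r$. Neither kind of progress is ever undone, so Case 3 is reached after $O(n^2)$ steps.

The final $(\mu,x)$ is good. Condition (G1) holds because nobody was available to $w$, and $p$ chose his best option. Condition (G2) holds because $r\succ_x w$. For (G3), we have $x\succ_r w$, and if $p\succ_r x$ then $p$ chose $w$ over $r$. Only $x$ and $z$ remain unmatched, so Lemma 1 applies. ∎

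It remains to choose a split for which the condition of Lemma 3 cannot fail.

*Proof of Theorem 2.* The even case was proved above. Let $n$ be odd, so that $n\ge2q+3$. Choose a set $A\supseteq K$ of size $(n-1)/2$. It contains a free player $y$, and its complement $A'$ consists of free players.

Compute a stable matching between $A$ and $A'$. Exactly one player $r\in A'$ is left without a partner. In a marriage market with strict and complete lists, all stable matchings leave the same players without partners [12]. Thus no stable matching between $A$ and $A'$ covers $r$.

Consider the split with sides $A$ and $A'\setminus\{r\}$, and let $z_1,z_2$ be the top two players of $r$.

- *They lie on different sides.* Then Lemmas 2 and 3 give an IS partition.

- *Both lie in $A'$.* Exchange $z_1$ and $y$. As both are free, the result is again a split, and the previous case applies.

- *Both lie in $A$.* Apply Lemma 2, and suppose that it returns a good $(\mu,x)$ with a stranded player $w$. If $w\in A$, Lemma 3 applies. Otherwise $x\in A$, and we claim that $\mu\cup\{\{x,r\}\}$ is a stable matching between $A$ and $A'$. No blocking pair contains $w$, since he is stranded. None of the remaining pairs blocks: for those containing $x$ this follows from (G2), for those containing $r$ from (G3), and for the rest from (G1). This stable matching covers $r$, a contradiction. ∎

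If $n\le 2q+1$, we can enumerate all partitions. This gives the following.

**Corollary 1.** *For W-hedonic games with strict preferences, an IS partition can be found, or shown not to exist, in time $2^{O(q\log q)}+n^{O(1)}$.*

Next we show that the fraction one half in Theorem 2 cannot be lowered.

**Theorem 3.** *For every $q\ge5$, there is a W-hedonic game with strict preferences, $q$ involved players and $n=2q-5$ that has no IS partition. For every fixed $\varepsilon>0$, checking whether an IS partition exists is NP-complete for W-hedonic games with strict preferences and at least $(\frac12-\varepsilon)n$ free players.*

*Proof.* Given a game $G$ with strict preferences on a set $N_0$, add players $a_1,\dots,a_m$ and $b_1,\dots,b_m$. Each $a_i$ vetoes all of $N_0$ and all other $a_j$. There are no other new vetoes, so every $b_i$ is free. Players $a_i$ and $b_i$ rank each other first, and each $b_i$ ranks all $a_j$ above everybody else. The orders are otherwise extended arbitrarily to strict ones.

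An IS partition of $G$ remains IS when the pairs $\{a_i,b_i\}$ are added, since their members neither want to leave nor welcome anyone.

Conversely, take an IS partition of the new game. The $a_j$ lie in distinct coalitions, and only the $b_i$ can be their companions. If some $b_i$ were with a member of $N_0$, then some $a_j$ would be alone, and $b_i$ would join him. So the players of $N_0$ are partitioned among themselves, and their coalitions form an IS partition of $G$.

For the first claim, let $G$ be a pentagon in which the favorite of $c_i$ is $c_{i+1}$, and take $m=q-5$. By Observation 1, $G$ has no IS partition. For the second claim, take $m=\lceil |N_0|/\varepsilon\rceil$ and use the NP-completeness of IS existence for W-hedonic games with strict preferences [15, Theorem 2 and Section 6]. ∎

With ties, no majority of free players is enough.

**Theorem 4.** *Checking whether an IS partition exists is NP-complete for W-hedonic games with ties, even with 11 involved players and 50 vetoes.*

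*Proof.* Take a monotone formula with clauses $X_1,\dots,X_m$. By repeating clauses, we may assume that $X_j$ is positive for odd $j$ and negative for even $j$.

The involved players are a pentagon $c_0,\dots,c_4$ and six *anchors* $T,F,D,O_0,O_1,O_2$. Any two of these eleven players clash, except consecutive members of the pentagon. Each clash is realized by one veto, in either direction, giving $55-5=50$ vetoes. Player $c_i$ has $c_{i+1}$ as his unique favorite and $c_{i-1}$ as his unique second choice. An anchor is indifferent among all other players he does not veto, and prefers them to being alone.

The free players are the variables and players $g_1,\dots,g_m$. Let $L_j=T$ for odd $j$ and $L_j=F$ for even $j$. Let $H_j=O_{j\bmod 3}$ for $j<m$, and $H_m=c_0$.

- The *targets* of a variable are $T$ and $F$.
- The *targets* of $g_j$ are $L_j$ and, if $j>1$, $H_{j-1}$. His *home* is $H_j$.
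- *Rivalry* is the symmetric relation joining $g_j$ to each variable of $X_j$ and, for $j<m$, to $g_{j+1}$.

A free player prefers everybody to being alone, and ranks the others by the following scores.

| Score | Players |
|---|---|
| 3 | his targets, and free players who are not his rivals |
| 2 | his home, if he has one |
| 1 | his rivals, and $D$ |
| 0 | all other involved players |

His *utility* is the least score of a companion, or $-1$ if he is alone.

Suppose the formula has a satisfying assignment. Put the true variables with $T$, the false ones with $F$, and each $g_j$ with $H_j$. Add the pairs $\{c_1,c_2\}$ and $\{c_3,c_4\}$, and leave the remaining anchors alone. This partition is IR.

Every variable has utility 3. Each $g_j$ has utility 2, so he could improve only by joining a target. But the coalition of $L_j$ contains a variable of $X_j$, and that of $H_{j-1}$ contains $g_{j-1}$, and these are his rivals. Among involved players, the only moves to another coalition that avoid a clash are those of $c_1$ and $c_4$ to $\{c_0,g_m\}$. Neither wants to make this move. Hence the partition is IS.

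Conversely, let $\pi$ be IS. The companions of $D$ are free and have utility 1. So every free player is welcomed in $\pi(D)$ and would have utility 1 there. It follows that every free player has utility at least 1. In particular,

$$
\text{an involved companion of a free player is one of his targets, his home, or } D.\tag{3}
$$

By Observation 1, some member of the pentagon has a free companion. By (3), this means that $g_m$ is with $H_m=c_0$.

Suppose that $g_j$ is with $H_j$, so that his utility is at most 2. The coalition of each of his targets must contain one of his rivals. Otherwise he would obtain utility 3 there and, as rivalry is symmetric, would be welcomed. By (3), neither $g_{j-1}$ nor $g_{j+1}$ can be with $L_j$. So a variable of $X_j$ is with $L_j$. If $j>1$, then by (3) neither a variable nor $g_{j+1}$ can be with $H_{j-1}$. So $g_{j-1}$ is with $H_{j-1}$.

By downward induction, every $X_j$ has a variable in $\pi(L_j)$. Setting exactly the variables in $\pi(T)$ to true satisfies the formula. ∎

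## 6 B-hedonic games: Nash & individual stability

In an IR partition of a B-hedonic game, a player welcomes everybody he does not veto. A free player can therefore join any coalition.

**Observation 2.** *In an IS partition of a B-hedonic game, every free player who prefers his favorites to being alone is with one of them. In an IR partition, a player who is with one of his favorites wants no other coalition.*

It follows that Theorem 2 has no analogue here. Take a pentagon in which the favorite of $c_i$ is $c_{i+1}$, and a sixth player who clashes with all five. Add any number of free players whose unique favorite is the sixth player. By Observations 1 and 2, there is no IS partition. Strict preferences nevertheless give tractability.

**Theorem 5.** *For B-hedonic games with strict preferences, an NS partition can be found, or shown not to exist, in time $2^{O(q\log q)}n^{O(1)}$. The same holds for IS.*

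*Proof.* Fix one of the two stability notions. If $q=0$, return the grand coalition. Otherwise join each free player to his favorite by an edge, and call the connected components *blocks*. By Observation 2, stable partitions keep each block together. Merging all coalitions that contain no involved player preserves stability, so we may assume that there is at most one of them.

Enumerate the partitions of $K$ into clash-free sets $K_1,\dots,K_s$, and put $K_0=\emptyset$. We seek unions of blocks $S_0,\dots,S_s$ that partition $N$ and satisfy $S_c\cap K=K_c$, where $S_0$ may be empty.

For $v\in K$, let $c(v)$ be the index with $v\in K_{c(v)}$. An index $c\ne c(v)$ is *open* to $v$ if he vetoes no member of $K_c$ (for NS), or clashes with no member of $K_c$ (for IS). A partition of the above form is stable exactly when each $v\in K$ prefers his best member of $S_{c(v)}$, possibly himself, to every member of every $S_c$ with $c$ open to him.

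We use color coding [1]. There is a computable family of $2^{O(q\log q)}\log n$ maps from blocks to $\{1,\dots,s\}$ that realizes every prescription of values on at most $q$ blocks. It is obtained, within the stated time, by composing a $q$-perfect hash family with all maps from $\{1,\dots,q\}$ to $\{1,\dots,s\}$.

For each map $\lambda$ in the family, run the following procedure, which is a form of the standard propagation for max-closed constraints [10]. For $v\in K$, let $C_v$ initially consist of the players whose block has $\lambda$-value $c(v)$. Let $t_v$ always denote the best member of $C_v$ for $v$. A block $\beta$ is *allowed at $c$* if

- $\beta\cap K\subseteq K_c$, and
- $t_w\succ_w u$ for all $u\in\beta$ and all $w\in K$ to whom $c$ is open.

While the block of some $t_v$ is not allowed at $c(v)$, delete $t_v$ from $C_v$. Then put the block of each $t_v$ into $S_{c(v)}$. These instructions are consistent because they agree with $\lambda$. Put every other block at any index where it is allowed. Abandon the attempt if some $C_v$ is ever empty or some block is allowed nowhere.

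Any output is stable. Every block is allowed at its index, so $S_c\cap K=K_c$. Each $v$ is in the coalition of $t_v$, whom he prefers to every player at an index open to him.

Conversely, let $\pi^*$ be stable, and let $t_v^*$ be the best member of $\pi^*(v)$ for $v$. Consider the partition of $K$ induced by $\pi^*$, and a map $\lambda$ giving the block of each $t^*_v$ the value $c(v)$. Initially $t_v^*\in C_v$ for all $v$. As long as this holds, we have $t_v\succsim_v t_v^*$ for all $v$, so every block is allowed at its index in $\pi^*$. Hence no $t_v^*$ is ever deleted from $C_v$, and the attempt succeeds. ∎

Finally, ties again lead to hardness.

**Theorem 6.** *For B-hedonic games with ties, checking whether an NS partition exists is NP-complete with 5 vetoes, and checking whether an IS partition exists is NP-complete with 35 vetoes.*

*Proof.* Both reductions are from monotone satisfiability. We specify only favorites and vetoes. Each player ties all remaining players, below his listed favorites and above being alone.

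There are two clashing players $T$ and $F$. The free players are the variables and the clauses. The favorites of a variable are $T$ and $F$, and the favorites of a clause are its variables. By Observation 2, in any IS partition each variable is with $T$ or $F$, and each clause is with one of its variables. If moreover

$$
\text{no negative clause is with } T \text{ and no positive clause is with } F,\tag{4}
$$

then setting exactly the variables with $T$ to true satisfies the formula.

Conversely, given a satisfying assignment, let $S_T$ consist of $T$, the true variables and the positive clauses. Let $S_F$ consist of $F$, the false variables and the negative clauses. Then every free player is with a favorite, and (4) holds. It remains to enforce (4).

*Nash stability.* Add players $s_T$ and $s_F$, whose favorites are the negative and the positive clauses, respectively. No favorites are listed for $T$ and $F$. The five vetoes are

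$$
(T,F),\quad (T,s_T),\quad (s_T,F),\quad (F,s_F),\quad (s_F,T).
$$

In an NS partition, $s_T$ is with neither $T$ nor $F$, and hence with no clause. He vetoes nobody in $\pi(T)$, so $\pi(T)$ contains no negative clause. The same argument for $s_F$ gives (4). Conversely, $\{S_T,S_F,\{s_T,s_F\}\}$ is NS. Only $s_T$ and $s_F$ could improve, and the favorites of each are with a player he vetoes.

*Individual stability.* Instead, take two pentagons $a_0,\dots,a_4$ and $b_0,\dots,b_4$ with $a_0=T$ and $b_0=F$. Every $a_i$ clashes with every $b_j$. One veto per clash gives $5+5+25=35$ vetoes. For $0\le i\le3$, the unique favorite of $a_i$ is $a_{i+1}$, and that of $b_i$ is $b_{i+1}$. The favorites of $a_4$ are the negative clauses, and those of $b_4$ are the positive clauses.

In an IS partition, all free players are with $a_0$ or $b_0$. So an $a_i$ with $i\ne0$ and no companion from his pentagon would be alone, contrary to Observation 1. Hence it is $a_0$ who has no companion from his pentagon. Then $a_4$ is with no clause and is welcomed in $\pi(T)$, so $\pi(T)$ contains no negative clause. The same argument for $b_4$ gives (4).

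Conversely, add the pairs $\{a_1,a_2\}$, $\{a_3,a_4\}$, $\{b_1,b_2\}$ and $\{b_3,b_4\}$ to $S_T$ and $S_F$. Among involved players, the only moves to another coalition that avoid a clash are those of $a_1,a_4$ to $S_T$ and of $b_1,b_4$ to $S_F$. None of these reaches a favorite of the mover, so the partition is IS. ∎

## 7 Conclusions

We classified Nash and individual stability in B- and W-hedonic games with a bounded number of vetoes. Five of the eight cases are NP-complete, and the other three are fixed-parameter tractable. For W-hedonic games with strict preferences, one veto makes Nash stability hard, whereas individual stability is guaranteed until about half of the players are involved in vetoes.

The exact additive constant in Theorem 2 remains open, and we do not claim that the numbers 5, 35 and 50 are optimal. Our counterexamples in Theorem 3 use quadratically many vetoes. It would therefore be interesting to know whether large W-hedonic games with strict preferences always have an IS partition when each player clashes with a bounded number of others. One could also ask for analogous thresholds in the other classes of hedonic games surveyed in [11].
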